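# Unlearning and Near-Optimal Tracking in LMS-Based Certainty-Equivalent LQR near a Nominal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least mean square (LMS) filter combined with the certainty-equivalent linear quadratic regulator (LQR) is known to be stable when the unknown time-varying parameters lie in a small set. Whether it also controls nearly optimally was left open. We answer this question when all entries of $(A,B)$ are unknown within a sufficiently small ball, the disturbances are bounded and i.i.d. with zero mean and positive definite covariance, and the step size $\mu$ is small.

For almost every nominal model and constant parameters, the long-run excess cost under injected noise of variance $\sigma^2$ has exact order $\sigma^2+\min\{1,\mu^2/\sigma^4\}$. In particular, without injected noise the scheme leaves the optimal controller even if it starts there. If the parameters move by at most $\delta$ per step, the best tuning gives a worst-case excess cost of order $\delta^{1/3}$.

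Computing the gain from a delayed estimate improves this to $O((\delta\log(1/\delta))^{2/5})$ with no injected noise, provided there are at least two states and the nominal $B$ has full column rank. If the nominal $A$ is nonzero and the disturbances have a smooth density with finite Fisher information, no controller improves on the order $\delta^{2/5}$.

**Keywords:** adaptive control, linear quadratic regulator, least mean squares, time-varying systems, closed-loop identification

## 1 Introduction

An adaptive controller for a changing system needs an estimator that forgets and a rule that turns estimates into feedback. Bartos et al. (2025) study perhaps the simplest choice: projected LMS with a constant step size, followed at every step by the LQR of the current estimate. They prove $\ell^2$-stability for a small enough parameter set, without persistent excitation.

Their second objective, minimizing the asymptotic average cost, remains open. Based on simulations, they hypothesize that excitation makes the scheme learn the parameters and become asymptotically optimal.

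This paper determines how much excitation is needed and what it costs. The answer is governed by a feedback effect. The gain depends on the current estimation noise, so the regressor is correlated with that noise. This pushes the estimate steadily along directions that closed-loop data cannot see. A delay removes the correlation, and the same fluctuations of the gain then supply the excitation needed for learning.

### 1.1 Related Work

**Closed-loop identification:** Certainty-equivalent LQ schemes have suboptimal self-confirming models (Lin et al., 1985; Polderman, 1986). Drift and bursting without excitation are also classical (Anderson, 1985). Closest to the effect studied here, Becker et al. (1985) showed that under minimum variance control the norm of the stochastic gradient estimate increases, which in that setting does not harm the controller. Tracking analyses of LMS, such as Guo and Ljung (1995), assume an excitation level that stays fixed as $\mu\to0$.

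**Online learning of the LQR:** For constant parameters, injected noise gives the optimal $\sqrt T$ regret (Mania et al., 2019; Simchowitz and Foster, 2020), as does optimism (e.g., Bartos et al., 2026). Sustained exploration is unnecessary if the optimal gain is identifiable under optimal feedback (Liu, 2026; Vignola et al., 2026). That condition fails when $(A,B)$ is fully unknown and $A\neq0$. For scalar static models, Keskin and Zeevi (2018) show that limited memory can prevent incomplete learning.

**The time-varying case:** Miller (2017) and Yu et al. (2023) prove stability under slow variation, without cost guarantees. The closest performance result is due to Luo et al. (2022). For total variation $V$, they obtain dynamic regret $\tilde O(V^{2/5}T^{3/5})$ and a matching lower bound, using injected noise, restarts, and given stabilizing controllers.

**Techniques:** Noise-induced drift along a manifold of equilibria goes back to Katzenberger (1991) and was applied to stochastic gradient descent by Li et al. (2022). Our correctors follow the Poisson equation method (Benveniste et al., 1990). The delayed estimate resembles a target network (Mnih et al., 2015), and its analysis uses the geometry of the randomized Kaczmarz method (Strohmer and Vershynin, 2009).

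### 1.2 Contributions

All results concern fully unknown $(A,B)$ in a small ball, bounded i.i.d. disturbances, and small step sizes.

1. **The open hypothesis is settled in this setting.** For almost every nominal model and constant parameters, the scheme of Bartos et al. (2025) learns the system as $\mu\to0$ if and only if $\sigma^2/\mu\to\infty$. We find the order of its excess cost in all regimes, and the leading constants when $\mu\ll\sigma^2\ll1$.
2. **Its best tracking rate is $\delta^{1/3}$**, again for almost every nominal model.
3. **A delayed gain attains $\delta^{2/5}$ up to a logarithm without injected noise**, under a rank condition. This exponent is optimal for regular disturbance densities and nonzero nominal $A$.

To our knowledge, this is the first controller shown to attain that exponent without probing, randomization, or optimism.

### 1.3 Outline and Notation

**Outline:** Section 2 states the problem. Section 3 presents the algorithms and results, Section 4 evaluates an example, and Section 5 concludes. All proofs are in Appendix A.

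**Notation:** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $|v|_H^2=v^\top Hv$. The derivative of $f$ in direction $h$ is $f'[h]$, and $\Delta f_k=f_{k+1}-f_k$. Let $J=[0\ \ I_m]^\top$. For $h\in\mathbb R^{n\times(n+m)}$, $h^B=hJ$ denotes its last $m$ columns.

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the parameter set, the cost weights, $x_0$, and the noise laws. They do not depend on the tuning, the initial estimate, $\delta$, or the parameter sequence.

## 2 Problem Setup

Consider the system
$$x_{k+1}=A_kx_k+B_ku_k+w_k=\theta_kz_k+w_k,\tag{1}$$
with measured state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, regressor $z_k=(x_k,u_k)$, and unknown parameter $\theta_k=[A_k\ B_k]$.

**Assumption 1 (Disturbances).** The $w_k$ are i.i.d. and bounded, with zero mean and covariance $W\succ0$.

**Assumption 2 (Parameters).** A stabilizable nominal model $\theta^\circ=[A^\circ\ B^\circ]$ and the ball $\Theta=\{\theta:|\theta-\theta^\circ|\le r\}$ are known. The sequence $\{\theta_k\}$ is deterministic, with $|\theta_k-\theta^\circ|\le r/2$ and $|\Delta\theta_k|\le\delta$.

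Fix $Q,R\succ0$. For stabilizable $\theta=[A\ B]$, let $P=P(\theta)$ be the stabilizing solution of the discrete-time algebraic Riccati equation. Define, also as functions of $\theta$,
$$H=R+B^\top PB,\quad K=-H^{-1}B^\top PA,\quad F=A+BK,\quad Z=\begin{bmatrix}I\\K\end{bmatrix},\quad G=Z^\top Z,$$
and let $\Sigma$ solve $\Sigma=F\Sigma F^\top+W$.

**Definition 1 (Excess cost).** The excess cost of a controller is
$$\mathcal E=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\big[x_k^\top Qx_k+u_k^\top Ru_k-\operatorname{tr}(P(\theta_k)W)\big].$$
Its supremum over all sequences allowed by Assumption 2 is denoted by $\mathcal E_\delta$.

The benchmark $\operatorname{tr}(P(\theta_k)W)$ is the optimal average cost of the system frozen at $\theta_k$.

## 3 Proposed Method

### 3.1 Model Learner

Both algorithms start from any $\hat\theta_0\in\Theta$ and use the LMS increment
$$g_k=\mu\,(x_{k+1}-\hat\theta_kz_k)\,z_k^\top .\tag{2}$$
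The Euclidean projection onto $\Theta$ is denoted by $\operatorname{proj}_\Theta$.

### 3.2 Policy Update

The first algorithm is that of Bartos et al. (2025), with optional injected noise. The $\epsilon_k$ are i.i.d., bounded and independent of the disturbances, with zero mean and covariance $I_m$. The noise level is $\sigma\in[0,1]$.

**Algorithm 1 (Instantaneous gain).** At every step $k$:

1. Apply $u_k=K(\hat\theta_k)x_k+\sigma\epsilon_k$.
2. Set $\hat\theta_{k+1}=\operatorname{proj}_\Theta(\hat\theta_k+g_k)$.

The proposed algorithm holds each gain for $L$ steps and computes it from the estimate at the start of the *previous* block.

**Algorithm 2 (Delayed gain).** Set $\hat\theta_{-L}=\hat\theta_0$. For $j=0,1,\dots$:

1. For $jL\le k<(j+1)L$, apply $u_k=K(\hat\theta_{(j-1)L})x_k$ and set $\hat\theta_{k+1}=\hat\theta_k+g_k$.
2. Replace $\hat\theta_{(j+1)L}$ by its projection onto $\Theta$.

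### 3.3 Closed-loop Analysis

Under the feedback $u=Kx$, LMS moves the estimate only in directions $aZ^\top$ with $a\in\mathbb R^{n\times n}$. The move that changes the predicted closed-loop matrix by $\nu$ changes the gain, to first order, by
$$\mathcal K(\nu)=K'(\theta)[\nu G^{-1}Z^\top].$$
Define the *drift matrix*
$$\Gamma(\theta)=\tfrac12\,\mathbb E\big[\Xi\,\Sigma\,\mathcal K(\Xi)^\top\big]\in\mathbb R^{n\times m},\tag{3}$$
where $\Xi$ is any random $n\times n$ matrix with $\mathbb E[\Xi_{ij}\Xi_{kl}]=W_{ik}G_{jl}$. We use two conditions on a model:

- **(N)** $A$ is invertible and $\Gamma\ne0$.
- **(E)** For every nonzero $v\in\mathbb R^m$ there is $\nu$ with $v^\top\mathcal K(\nu)\neq0$.

**Lemma 2 (Validity of the conditions).** *Condition (N) holds for Lebesgue-almost every stabilizable model. Condition (E) holds for every stabilizable model with $n\ge2$ and $\operatorname{rank}B=m$.*

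*Proof.* See Appendix A.2.

**Standing hypotheses.** In the results below, Assumptions 1 and 2 hold and $0<r\le r_0$, where $r_0$ depends only on $\theta^\circ,Q,R,W$. Step sizes satisfy $0<\mu\le\mu_0$, where $\mu_0>0$ has the same dependencies as the constants in $\lesssim$.

Let $\mathcal V=\limsup_T\frac1T\sum_{k<T}\mathbb E|\hat\theta_k-\theta_k|^2$ be the long-run estimation error.

**Proposition 3 (LMS error bound).** *For $\sigma>0$, Algorithm 1 satisfies*
$$\mathcal V\lesssim\mu+\frac{(\mu+\delta/\mu)^2}{\sigma^4},\qquad \mathcal E\lesssim\sigma^2+\frac{(\mu+\delta/\mu)^2}{\sigma^4}.$$

*Proof.* See Appendix A.3.

The first main result shows that the term $\mu^2/\sigma^4$ is unavoidable.

**Theorem 4 (Unlearning and the excitation threshold).** *Let $\theta^\circ$ satisfy (N), and let $\theta_k\equiv\theta$. Then the following hold for Algorithm 1.*

*a) For all $\sigma\in[0,1]$ and all initial estimates,*
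$$\mathcal E\asymp\sigma^2+\min\{1,\mu^2/\sigma^4\}.$$
*In particular, for $\sigma=0$ the excess cost is bounded below independently of $\mu$, even if $\hat\theta_0=\theta$.*

*b) As $\mu\to0$, we have $\mathcal V\to0$ if and only if $\sigma^2/\mu\to\infty$.*

*c) As $\sigma\to0$ and $\mu/\sigma^2\to0$, with all matrices evaluated at $\theta$,*
$$\mathcal E=(1+o(1))\Big[\sigma^2\operatorname{tr}H+\frac{\mu^2}{\sigma^4}\operatorname{tr}\big(H^{-1}\Gamma^\top PF\Sigma F^\top P\Gamma\big)\Big].$$

*Proof.* See Appendix A.4.

**Theorem 5 (Tracking with the instantaneous gain).** *Let $\theta^\circ$ satisfy (N). For all small enough $\delta>0$, Algorithm 1 satisfies*
$$\inf_{\mu\le\mu_0,\ \sigma\in[0,1]}\mathcal E_\delta\asymp\delta^{1/3}.$$
*This order is attained by $\mu=\delta^{1/2}$ and $\sigma^2=\delta^{1/3}$.*

*Proof.* See Appendix A.5.

The second main result shows that the delay improves this rate and makes injected noise unnecessary.

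**Theorem 6 (Tracking with the delayed gain).** *Let $\theta^\circ$ satisfy (E). There is a constant $C_0$ such that, for $L\ge C_0\mu^{-1}\log(1/\mu)$, Algorithm 2 satisfies*
$$\mathcal E_\delta\lesssim\mu+(\delta L/\mu)^2 .$$
*Thus $\mathcal E\lesssim\mu$ for constant parameters. For small $\delta>0$, the choice $\mu=(\delta\log(1/\delta))^{2/5}$ with the smallest admissible $L$ gives*
$$\mathcal E_\delta\lesssim\big(\delta\log(1/\delta)\big)^{2/5}.$$

*Proof.* See Appendix A.6.

The last result transfers the lower bound of Luo et al. (2022) to bounded disturbances and bounded per-step variation. Its proof adapts the arguments of Simchowitz and Foster (2020) and Ziemann and Sandberg (2021).

**Theorem 7 (Lower bound for all controllers).** *Let $A^\circ\ne0$, and let $w_k$ have a continuously differentiable density with finite Fisher information. For all small enough $\delta>0$, every causal, possibly randomized controller has $\mathcal E_\delta\gtrsim\delta^{2/5}$.*

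*Proof.* See Appendix A.7.

### 3.4 Discussion

Under the hypotheses of Theorems 4–7, the orders of the excess cost compare as follows.

| Controller | Constant parameters, step size $\mu$ | Variation $\delta$, best tuning |
|---|---|---|
| Algorithm 1, no injected noise | $1$ | $1$ |
| Algorithm 1, best noise level | $\mu^{2/3}$ | $\delta^{1/3}$ |
| Algorithm 2, no injected noise | at most $\mu$ | $\delta^{2/5}$ up to a logarithm |

The mechanism can be read off the proofs. The estimate fluctuates by about $\sqrt\mu$ in the directions visible in closed loop, and so does the gain. In Algorithm 1 the product of these two fluctuations has a nonzero mean, which moves the estimate of $B$ by order $\mu^2$ per step. Injected noise pulls it back at rate $\mu\sigma^2$, leaving the bias $-(\mu/\sigma^2)\Gamma$.

In Algorithm 2, LMS has forgotten a fluctuation by the time the resulting gain is applied. The gain fluctuations then act like probing of variance $\mu$.

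The results have several limits. The ball $\Theta$ is small enough that all its LQR gains are stabilizing, so the theorems concern performance. Structured parametrizations, such as the quadrotor of Bartos et al. (2025), are not covered. Unlike the method of Luo et al. (2022), Algorithm 2 needs a bound on $\delta$ for its tuning, and our guarantee covers neither abrupt changes nor transients.

## 4 Worked Example

Consider the unstable scalar system with $A=3/2$, $B=1$, $Q=1$, $R=2$ and $W=1$. Then
$$P=4,\quad H=6,\quad K=-1,\quad F=\tfrac12,\quad G=2,\quad \Sigma=\tfrac43 .$$
Formula (4) below gives $\mathcal K(\nu)=-\frac{17}{18}\nu$, so $\Gamma=-\frac{34}{27}$. Both (N) and (E) hold.

For $\mu\ll\sigma^2\ll1$, Theorem 4c gives
$$\mathcal E\approx6\sigma^2+1.41\,\mu^2/\sigma^4 .$$
The best noise level is $\sigma^2\approx0.78\,\mu^{2/3}$, with $\mathcal E\approx7.0\,\mu^{2/3}$. On the same system, Algorithm 2 has $\mathcal E=O(\mu)$ without injected noise.

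## 5 Conclusion and Outlook

Near almost every nominal model, with $(A,B)$ fully unknown, LMS with an instantaneous LQR update learns the system exactly when the injected variance dominates the step size. Its best tracking exponent is $1/3$. Under condition (E), a delayed gain attains the exponent $2/5$ without injected noise, and this is optimal under the hypotheses of Theorem 7. Removing the logarithm, adapting to unknown $\delta$, and treating large parameter sets remain open.

## Appendix A. Technical Proofs

### A.1 Notation and Preliminaries

**Sensitivity of the gain.** The linearized Riccati operator $X\mapsto X-F^\top XF$ is invertible. By the implicit function theorem, $P$ and $K$ are therefore real-analytic on the open set of stabilizable models. Differentiating $P=Q+K^\top RK+F^\top PF$ and $RK+B^\top PF=0$ gives
$$\begin{aligned}K'[h]&=-H^{-1}\big((h^B)^\top PF+B^\top PhZ+B^\top P'[h]F\big),\\ P'[h]&=\sum_{i\ge0}(F^\top)^i\big(F^\top PhZ+(hZ)^\top PF\big)F^i .\end{aligned}\tag{4}$$
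Also $A=(I+BR^{-1}B^\top P)F$, so $A$ and $F$ have the same rank.

For $\hat\theta,\theta$ near $\theta^\circ$, write $\varphi=\hat\theta-\theta$ and $\nu=\varphi Z(\hat\theta)$. Then $|\varphi|\lesssim|\nu|+|\varphi^B|$, and (4) gives
$$K(\hat\theta)-K(\theta)=-H^{-1}(\varphi^B)^\top PF+O(|\nu|+|\varphi|^2).\tag{5}$$
The constants here do not depend on $r$. If $A^\circ$ is invertible and $r$ is small, it follows that
$$|\varphi|\lesssim|K(\hat\theta)-K(\theta)|+|\nu|.\tag{6}$$

**Boundedness.** For small $r$, all matrices $\theta Z(\hat\theta)$ with $\theta,\hat\theta\in\Theta$ are uniform contractions in the norm defined by $P(\theta^\circ)$. Hence $|z_k|\lesssim1$ under both algorithms. We take $\mu_0$ so small that $\mu|z_k|^2\le1$.

**Cost identity.** Let $v_k=u_k-K(\theta_k)x_k$. By the Riccati equation, the $k$-th summand in Definition 1 equals
$$\mathbb E\big[|v_k|^2_{H(\theta_k)}+|x_k|^2_{P(\theta_k)}-|x_{k+1}|^2_{P(\theta_k)}\big].\tag{7}$$

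**Averages.** Let $\mathbb M[f]$ be the limit of $\frac1T\sum_{k<T}\mathbb Ef_k$ along a sequence of horizons on which the finitely many averages used below converge. Put $\|f\|=\mathbb M[|f|^2]^{1/2}$. The horizons can be chosen to realize any one prescribed limit superior, and the estimates on averages hold for every choice.

The functional $\mathbb M$ is linear and monotone, and $\mathbb M[\Delta f]=0$ for bounded $f$. For horizons realizing $\mathcal E$, identity (7) gives, for both algorithms,
$$\mathcal E=\mathbb M\big[|v_k|^2_{H(\theta_k)}\big]+O(\delta).\tag{8}$$

**Projection.** Let $\pi=\operatorname{proj}_\Theta(y)-y\neq0$ and $|\theta-\theta^\circ|\le r/2$. The point $\theta-\frac r2\pi/|\pi|$ lies in $\Theta$, so $\langle y+\pi-\theta,\pi\rangle\le-\frac r2|\pi|$. Hence
$$|y+\pi-\theta|^2\le|y-\theta|^2-|\pi|^2-r|\pi|.\tag{9}$$

**Excitation of the state.** Let $\mathbb E_k$ denote conditioning on all noise before time $k$. For any matrix $M$ determined at time $k$,
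$$\mathbb E_k|Mx_{k+1}|^2\ge\lambda|M|^2,\qquad\lambda=\lambda_{\min}(W).\tag{10}$$

### A.2 Proof of Lemma 2

The set of stabilizable models is connected, because $(tA,B)$ is stabilizable for $t\in[0,1]$ whenever $(A,B)$ is. The functions $\det A$ and $|\Gamma|^2$ are analytic on this set.

At $A=0$ we have $\mathcal K(\nu)=-H^{-1}B^\top Q\nu$, and therefore
$$\Gamma=-\tfrac12\operatorname{tr}(W)\,WQBH^{-1}.$$
This is nonzero for $B\ne0$. Neither function vanishes identically, so both zero sets are null. This proves the claim on (N).

For (E), let $v\ne0$ and $b=BH^{-1}v\ne0$. Since $n\ge2$, there is $y\ne0$ with $v^\top H^{-1}Ky=0$. Set $c=Gy\neq0$. For $\xi\in\mathbb R^n$, formula (4) gives
$$v^\top\mathcal K(P^{-1}\xi c^\top)=-\xi^\top(X_1+X_2),\qquad X_1=\sum_{i\ge0}F^ibc^\top F^i,\quad X_2=\sum_{i\ge0}(c^\top F^ib)F^{i+2}.$$

Suppose $X_1+X_2=0$. Then $X_1$ commutes with $F$, and so does $bc^\top=X_1-FX_1F$. Thus $Fb=fb$ for a real $f$ with $|f|<1$, and
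$$0=(X_1+X_2)b=\frac{1+f^2}{1-f^2}(c^\top b)\,b .$$
So $c^\top b=0$, which gives $X_2=0$. Then $X_1=0$ and $bc^\top=0$, a contradiction. ∎

### A.3 Proof of Proposition 3

If $\delta>\mu$, both bounds are trivial because $\mathcal V,\mathcal E\lesssim1$. Assume $\delta\le\mu$.

Write $K_k=K(\hat\theta_k)$, $Z_k=Z(\hat\theta_k)$ and $\hat\theta_{k+1}=\hat\theta_k+g_k+\pi_k$. Then $|\pi_k|\le|g_k|\lesssim\mu$, and
$$\mathbb E_kg_k=-\mu\big(\nu_kx_kx_k^\top Z_k^\top+\sigma^2\varphi_k^BJ^\top\big).\tag{11}$$

**Step 1: energy bounds.** Let $m_j=\mathbb M[(|\varphi|+\mu)^j]$. We claim that, for $j=0,1,2$,
$$\mathbb M\big[|\varphi|^j(|\nu|^2+\sigma^2|\varphi|^2)\big]+\frac1\mu\mathbb M[|\pi|]\lesssim\mu m_j+\frac\delta\mu m_{j+1}.\tag{12}$$

When $\pi_k\ne0$, the projected estimate is at distance at least $r/2$ from $\theta_k$. By (9), the projection then lowers the $(j+2)$-th power of the error by at least a constant times $|\pi_k|$. Taylor's formula and (11) give
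$$\begin{aligned}\mathbb E_k\Delta|\varphi_k|^{j+2}\le{}&-2\mu|\varphi_k|^j\big(|\nu_kx_k|^2+\sigma^2|\varphi_k^B|^2\big)-c\,\mathbb E_k|\pi_k|\\&+C\mu^2(|\varphi_k|+\mu)^j+C\delta(|\varphi_k|+\mu)^{j+1}.\end{aligned}$$

Now average. To replace $|\nu x|^2$ by $|\nu|^2$, note that (10) and $|\Delta\nu_k|\lesssim\mu$ imply
$$|\nu_k|^2\lesssim\mathbb E_k|\nu_{k+1}x_{k+1}|^2+\mu^2 .$$
Multiply this by $|\varphi_k|^j$, which for $j\ge1$ is $O(|\varphi_{k+1}|^j+\mu^j)$. The additional terms have average $O(\mu m_j)$. Since $|\varphi|\lesssim|\nu|+|\varphi^B|$, this proves (12).

**Step 2: a slow coordinate.** Write $\hat K=K(\hat\theta)$ and $\hat Z=Z(\hat\theta)$. The derivative of $\nu$ with respect to $\hat\theta$ in direction $a\hat Z^\top$ is
$$\mathcal La=a\hat Z^\top\hat Z+\varphi^BK'(\hat\theta)[a\hat Z^\top].$$
The map $\mathcal L$ is invertible for $(\hat\theta,\theta)$ in a fixed neighborhood of $(\theta^\circ,\theta^\circ)$. There, define
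$$S(\hat\theta,\theta)=\varphi^B-(\mathcal L^{-1}\nu)\hat K^\top .$$

Let $S'$ be the derivative in $\hat\theta$. It equals $h^B-(\mathcal L^{-1}\nu'[h])\hat K^\top$ plus terms that carry a factor $\nu$. For $h=a\hat Z^\top$ the first two terms cancel. With $\Lambda=(I+KK^\top)^{-1}=I-KG^{-1}K^\top$ evaluated at $\theta$, we obtain
$$S=\varphi^B+O(|\nu|),\qquad S'[a\hat Z^\top]=\mathcal B(\nu,a),\qquad S'[bJ^\top]=b\Lambda+O(|\varphi||b|),\tag{13}$$
where $\mathcal B$ is bilinear with coefficients smooth in $(\hat\theta,\theta)$.

For $S_k=S(\hat\theta_k,\theta_k)$, it follows that
$$\mathbb E_k\Delta S_k=-\mu\sigma^2\varphi_k^B\Lambda+\partial_\theta S[\Delta\theta_k]+O\big(\mu\sigma^2|\varphi_k|^2+\mu|\nu_k|^2+\mu^2+\mathbb E_k|\pi_k|\big),\tag{14}$$
and $|\Delta S_k|\lesssim\mu(|\nu_k|+\sigma+\mu)+\delta+|\pi_k|$.

**Step 3: conclusion.** Put $\kappa=\mu+\delta/\mu$. Insert (13) and (14) into
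$$0=\mathbb M[\Delta|S|^2]=\mathbb M\big[2\langle S,\Delta S\rangle+|\Delta S|^2\big],$$
divide by $\mu$, and use (12) with $j=1$. This yields
$$\sigma^2\|\varphi^B\|^2\lesssim\sigma^2\|\nu\|\,\|\varphi\|+\kappa m_1+\mu\sigma^2 .$$
By (12) with $j=0$, we have $\|\nu\|^2\lesssim\mu+\kappa m_1$. Hence $\sigma^2\|\varphi\|^2\lesssim\kappa(\|\varphi\|+\mu)+\mu\sigma^2$, and so
$$\|\varphi\|^2\lesssim\mu+\kappa^2/\sigma^4 .$$

Finally, (8) reads
$$\mathcal E=\mathbb M\big[|(K_k-K(\theta_k))x_k|_{H}^2\big]+\sigma^2\,\mathbb M[\operatorname{tr}H]+O(\delta).\tag{15}$$
The cost bound follows because $\delta\le\mu\le\sigma^2+\mu^2/\sigma^4$. ∎

We record a converse for later use. Under (N) and $\delta\le\mu$, apply (10) to $K_k-K(\theta_k)$ as in Step 1. Together with (6), (12) and (15), this gives
$$\|\varphi\|^2\lesssim\max\{\mathcal E,0\}+\mu+(\delta/\mu)\|\varphi\|.\tag{16}$$

### A.4 Proof of Theorem 4

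Here $\delta=0$, and $K,Z,G,F,\Sigma,\Lambda,\Gamma$ are evaluated at $\theta$. For small $r$, condition (N) holds at $\theta$ with uniform constants. We first identify the $\mu^2$ term in (14).

**Lemma 8 (Drift of the slow coordinate).** *There is a bounded adapted process $Y_k=\varphi_k^B+O(|\nu_k|+\mu^2)$ with $|\Delta Y_k|\lesssim\mu(|\nu_k|+\sigma+\mu)+|\pi_k|$ and*
$$\mathbb E_k\Delta Y_k=-\mu\big(\sigma^2\varphi_k^B+\mu\Gamma\big)\Lambda+O(\varrho_k),$$
*where*
$$\varrho_k=\mu|\varphi_k||\nu_k|^2+\mu\sigma^2|\varphi_k|^2+\mu^2(|\varphi_k|+\sigma+\mu)+\mathbb E_k|\pi_k| .$$

*Proof.* We add three correctors to $S$.

*Curvature.* Let $s(\nu)=S(\theta+\nu G^{-1}Z^\top,\theta)$ and $\tilde S=S-s(\nu)$. By (13), $s(0)=0$ and $s'(0)=0$. So $\tilde S$ keeps the first and third properties in (13), and
$$\tilde S'[a\hat Z^\top]=\mathcal B_0(\nu,a)+O(|\varphi||\nu||a|)$$
for a bilinear map $\mathcal B_0$ that does not depend on $\hat\theta$.

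To find $\mathcal B_0$, restrict to the plane $\hat\theta=\theta+cZ^\top$. There $\nu=cG+O(|c|^2)$, so $\tilde S=s(cG)-s(\nu)=O(|c|^3)$. Thus $\tilde S'[aZ^\top]=O(|c|^2|a|)$, and the second derivative of $\tilde S$ along the plane vanishes at $\theta$. On the plane we also have
$$a\hat Z^\top=aZ^\top+a\,\mathcal K(\nu)^\top J^\top+O(|c|^2|a|).$$
Therefore $\mathcal B_0(\nu,a)=a\,\mathcal K(\nu)^\top\Lambda$.

The increment $g_k$ is parallel to the plane up to $O(\mu(|\varphi_k|+\sigma))$. Taylor's formula and (11) now give
$$\mathbb E_k\Delta\tilde S_k=-\mu\,\nu_kx_kx_k^\top\mathcal K(\nu_k)^\top\Lambda-\mu\sigma^2\varphi_k^B\Lambda+O(\varrho_k).$$

*Averaging over $\nu$.* Let $q(\nu)=\nu\Sigma\,\mathcal K(\nu)^\top$. The matrix $\Sigma G$ has positive eigenvalues, so we can define the quadratic map
$$U(\nu)=\int_0^\infty q(\nu e^{-t\Sigma G})\,dt,\qquad\text{which satisfies}\qquad U'(\nu)[\nu\Sigma G]=q(\nu).$$
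The increments of $\nu$ obey
$$\begin{aligned}\Delta\nu_k&=\mu w_kx_k^\top G+O\big(\mu(|\varphi_k|+\sigma+\mu)+|\pi_k|\big),\\ \mathbb E_k\Delta\nu_k&=-\mu\nu_kx_kx_k^\top G+O\big(\mu|\varphi_k|(|\nu_k|+\sigma^2)+\mu^2+\mathbb E_k|\pi_k|\big).\end{aligned}$$
Using $\Delta U=U'(\nu_k)[\Delta\nu_k]+U(\Delta\nu_k)$, we get
$$\mathbb E_k\Delta\big(\tilde S_k-U(\nu_k)\Lambda\big)=\mathcal T_k[x_kx_k^\top]-\mu\sigma^2\varphi_k^B\Lambda+O(\varrho_k).$$
Here $\mathcal T_k$ is the linear map on symmetric matrices defined by
$$\mathcal T_k[xx^\top]=\Big(\mu U'(\nu_k)[\nu_kxx^\top G]-\mu\nu_kxx^\top\mathcal K(\nu_k)^\top-\mu^2\,\mathbb E_wU(wx^\top G)\Big)\Lambda .$$

At the argument $\Sigma$, the first two terms cancel. For the third, note that
$$\int_0^\infty e^{-tG\Sigma}\,G\Sigma G\,e^{-t\Sigma G}dt=G/2,$$
since both sides solve $G\Sigma X+X\Sigma G=G\Sigma G$. Comparing with (3) gives $\mathcal T_k[\Sigma]=-\mu^2\Gamma\Lambda$.

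*Averaging over $x$.* Let $X_k=\sum_{i\ge0}F^i(x_kx_k^\top-\Sigma)(F^\top)^i$. Then
$$\mathbb E_k\Delta X_k=-(x_kx_k^\top-\Sigma)+O(|\varphi_k|+\sigma^2).$$
Moreover, $|\mathcal T_k|\lesssim\mu|\nu_k|^2+\mu^2$ and $|\Delta\mathcal T_k|\lesssim\mu^2(|\nu_k|+\mu)$. Hence
$$Y_k=\tilde S_k-U(\nu_k)\Lambda+\mathcal T_k[X_k]$$
has all the stated properties. ∎

**Parts a) and b).** The upper bounds follow from Proposition 3 and $\mathcal E\lesssim1$.

For the lower bounds, combine $\mathbb M[\Delta Y]=0$ with Lemma 8 and (12) for $j=1$:
$$\mu|\Gamma|\lesssim\sigma^2\|\varphi\|+\mu(\|\varphi\|+\sigma+\mu).$$
Since $\Gamma\neq0$, there is $\sigma_0>0$ such that
$$\|\varphi\|\gtrsim\min\{1,\mu/\sigma^2\}\qquad\text{for }\sigma\le\sigma_0 .\tag{17}$$
This proves b).

By (15), $\mathcal E\gtrsim\sigma^2$, which settles a) for $\sigma>\sigma_0$. For $\sigma\le\sigma_0$, (16) and (17) give
$$\mathcal E+\mu\gtrsim\sigma^2+\min\{1,\mu^2/\sigma^4\}.$$
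The right-hand side is at least $\mu^{2/3}$, so the term $\mu$ on the left can be dropped for small $\mu_0$.

**Part c).** Let $\beta=\mu/\sigma^2$ and $e=\beta+\sqrt\mu$. Proposition 3 gives $m_1\lesssim e$ and $m_2\lesssim e^2$. By (12) with $j=2$, we have $\mathbb M[|\varphi|^4]\lesssim\beta e^2$. Cauchy–Schwarz then gives $\mathbb M[|\varphi|^3]\lesssim\sqrt\beta\,e^2$.

Insert Lemma 8 into $\mathbb M[\Delta|Y+\beta\Gamma|^2]=0$ and divide by $\mu\sigma^2$. Using $\|\nu\|^2\lesssim\mu$, we obtain
$$\|\varphi^B+\beta\Gamma\|^2\lesssim\mu+\frac{\mathbb M[(|\varphi|+\beta)\varrho]}{\mu\sigma^2}.$$
By (12) and the moment bounds above, the four terms of $\varrho$ contribute $O(\beta e^2)$, $O(\sqrt\beta e^2)$, $O((\beta+\sigma)e^2)$ and $O(\beta e^2)$, respectively. Since $\mu=o(\sigma^2)$, the right-hand side is $o(\sigma^2+\beta^2)$.

By (5), it follows that
$$\big\|K_k-K-\beta H^{-1}\Gamma^\top PF\big\|^2=o(\sigma^2+\beta^2).$$
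Also, $\mathbb M[\Delta X]=0$ gives $\mathbb M[xx^\top]=\Sigma+o(1)$. Substituting both into (15) proves c). ∎

### A.5 Proof of Theorem 5

The upper bound follows from Proposition 3.

For the lower bound, fix $\mu$ and $\sigma$ and write $e=\mathcal E_\delta$. We may assume that $e$ is below a small constant. Constant sequences are admissible, so Theorem 4a gives
$$\sigma^2\lesssim e,\qquad\mu\lesssim\sigma^2\sqrt e\lesssim e^{3/2}.$$

Let $\delta'=\min\{\delta,\mu\sqrt e\}$, and fix $E\in\mathbb R^{n\times m}$ with $|E|=1$. Consider the admissible sequence and the weights
$$\theta_k=\theta^\circ+\tfrac r2\sin(2\delta'k/r)\,EJ^\top,\qquad c_k=\cos(2\delta'k/r).$$
Applying (16) with $\delta'$ in place of $\delta$ gives $\|\varphi\|\lesssim\sqrt e$.

Since $S(\theta,\theta)=0$ for all $\theta$, (13) implies
$$\partial_\theta S[\Delta\theta_k]=-\delta'c_kE\Lambda+O(\delta'|\varphi_k|+\mu^2).$$
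Take the inner product of (14) with $c_kE$ and average. By summation by parts, the left-hand side is $O(\delta'\|\varphi\|)$. We also have $\mathbb M[c^2]=\frac12$ and $\langle E,E\Lambda\rangle\gtrsim1$. With (12) for $j=0$, this gives
$$\delta'\lesssim\mu\sigma^2\|\varphi\|+\mu^2+\delta'\|\varphi\|\lesssim\mu e^{3/2}+\delta'\sqrt e .$$

For small $e$ we conclude that $\delta'\lesssim\mu e^{3/2}$, which excludes $\delta'=\mu\sqrt e$. Hence $\delta=\delta'\lesssim e^3$. ∎

### A.6 Proof of Theorem 6

Put $\chi=\delta L$. We may assume $\chi\le r/8$, since otherwise the bound is trivial.

The index $j$ now counts blocks. Accordingly, $\mathbb M$ averages over blocks, and $\mathbb E_j$ conditions on time $jL$. Let $K_j=K(\hat\theta_{(j-1)L})$ and $Z_j=Z(\hat\theta_{(j-1)L})$, and let $\Pi_j$ be the orthogonal projector onto the range of $Z_j$. Define
$$\varphi_j=\hat\theta_{jL}-\theta_{jL},\qquad p_j=\varphi_j(I-\Pi_j).$$
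The delay ensures that **both $\Pi_j$ and $\Pi_{j+1}$ are determined at time $jL$**.

Within block $j$ we have $p_jz_k=0$. Let $\alpha_j$ be the value at time $(j+1)L$ of the recursion
$$a_{k+1}=a_k(I-\mu z_kz_k^\top)+\mu w_kz_k^\top,\qquad a_{jL}=\varphi_j\Pi_j .$$
Note that $a_k=a_k\Pi_j$. The factors $I-\mu z_kz_k^\top$ are nonexpansive, so
$$\varphi_{j+1}=p_j+\alpha_j+d_j+\pi_j,\qquad|d_j|\le\chi,\tag{18}$$
where $d_j$ is due to parameter variation and $\pi_j$ to the projection.

**Lemma 9 (One block of LMS).** *For large enough $C_0$,*
$$\mathbb E_j|\alpha_j|^4\lesssim\mu^2,\qquad|\mathbb E_j\alpha_j|\lesssim\mu,\qquad\operatorname{Var}_j\langle M,\alpha_j\rangle\gtrsim\mu|M\Pi_j|^2$$
*for every matrix $M$ determined at time $jL$.*

*Proof.* Condition on time $jL$ and shift it to zero. We have $|\Delta a_k|\lesssim\mu(1+|a_k|)$. Also, $|aZ_j|\ge|a|$ whenever $a=a\Pi_j$.

*Fourth moment.* Let $y_k=\mathbb E|a_k|^4$. Taylor's formula gives
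$$y_{k+1}\le y_k-4\mu\,\mathbb E\big[|a_k|^2|a_kz_k|^2\big]+C\mu^2(y_k^{1/2}+y_k)+C\mu^4 .$$
For $k\ge1$, replace $a_k$ by $a_{k-1}$ in the middle term, apply (10), and change back. The errors have the same form as the last two terms. Young's inequality then yields
$$y_{k+1}\le(1-\lambda\mu)y_k+C\mu^3 .$$
So $y_k\lesssim1$ throughout the block, and $y_k\lesssim\mu^2$ for $k\ge L/2$.

*Decorrelation.* Within the block, the state obeys a uniformly stable linear recursion with deterministic coefficients. Conditioning on time $i\le k$ therefore changes $\mathbb E[z_kz_k^\top]$ by $O(\rho^{k-i})$, for a fixed $\rho<1$. Writing $f(a_k)$ as a telescoping sum gives
$$|\operatorname{Cov}(f(a_k),z_kz_k^\top)|\lesssim\sum_{i=1}^k\rho^{k-i}\,\mathbb E|f(a_i)-f(a_{i-1})| .$$
This is $O(\mu)$ for linear $f$. It is $O(\mu^{3/2})$ for quadratic forms $f$ when $k\ge3L/4$.

*Mean.* Let $\Omega_k=\mathbb E[z_kz_k^\top]$. By (10), $\Omega_k\succeq\lambda\Pi_j$ for $k\ge1$. The decorrelation bound gives
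$$\mathbb Ea_{k+1}=(\mathbb Ea_k)(I-\mu\Omega_k)+O(\mu^2),$$
and hence $|\mathbb Ea_L|\lesssim\mu$.

*Variance.* For $M=M\Pi_j$ with $|M|=1$ and $k\ge3L/4$,
$$\mathbb E\langle M,a_{k+1}\rangle^2\ge\mathbb E\langle M(I-\mu\Omega_k),a_k\rangle^2+\lambda^2\mu^2-C\mu^{5/2}.$$
The minimum $\ell_k$ of $\mathbb E\langle M,a_k\rangle^2$ over such $M$ therefore satisfies $\ell_{k+1}\ge(1-C\mu)\ell_k+\lambda^2\mu^2/2$. Since $L/4\ge1/\mu$, we get $\ell_L\gtrsim\mu$. Subtracting the squared mean, which is $O(\mu^2)$, finishes the proof. ∎

**Step 1: a change of gain reduces the hidden error.** Let $\psi=p_j+\alpha_j+d_j$ be the error before projection. We claim that
$$|p_{j+1}|^2+|\pi_j|^2\le|\psi(I-\Pi_{j+1})|^2+C|\alpha_j|^4.\tag{19}$$

We have $|p_j\Pi_{j+1}|=|p_j(\Pi_{j+1}-\Pi_j)|\le C'r^2$ with $C'$ independent of $r$. This is at most $r/4$ for small $r$.

If $|\alpha_j|\le r/8$, then $|\psi\Pi_{j+1}|\le r/2$, and so
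$$|\varphi_{j+1}\Pi_{j+1}|^2\ge|\psi\Pi_{j+1}|^2-r|\pi_j| .$$
Subtracting this from (9) gives (19). If $|\alpha_j|>r/8$, then (9) bounds the left-hand side of (19) by $|\psi|^2\lesssim|\alpha_j|^4$.

Since $\langle p_j,\alpha_j\rangle=0$ and $\alpha_j=\alpha_j\Pi_j$,
$$|(p_j+\alpha_j)(I-\Pi_{j+1})|^2=|p_j|^2-|p_j\Pi_{j+1}|^2-2\langle p_j\Pi_{j+1},\alpha_j\rangle+|\alpha_j(\Pi_j-\Pi_{j+1})|^2 .$$
Because $\Pi_{j+1}$ is determined at time $jL$, Lemma 9 bounds the conditional mean of the cross term by $\frac12|p_j\Pi_{j+1}|^2+C\mu^2$.

Let $\mathcal G=\mathbb M[|p_j\Pi_{j+1}|^2+|\pi_j|^2]$. Averaging (19) gives
$$\mathcal G\lesssim\mu^2+\mu\|\Delta K\|^2+\chi\big(\|p\|+\sqrt\mu+\chi\big).$$
By (18),
$$\begin{aligned}|K_{j+2}-K_{j+1}|&\lesssim|\varphi_j\Pi_j|+|\alpha_j|+|\pi_j|+\chi,\\ |\varphi_j\Pi_j|&\le|p_{j-1}\Pi_j|+|\alpha_{j-1}|+|\pi_{j-1}|+\chi .\end{aligned}$$
So $\|\Delta K\|^2\lesssim\mu+\mathcal G+\chi^2$. For small $\mu$, we conclude that
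$$\mathcal G\lesssim\mu^2+\chi\big(\|p\|+\sqrt\mu+\chi\big).\tag{20}$$

**Step 2: the gain changes enough.** The model $\bar\theta=\theta_{(j+1)L}+p_j$ is determined at time $jL$ and lies within $2r$ of $\theta^\circ$. Expanding $K(\hat\theta_{(j+1)L})$ around it gives
$$K_{j+2}-K_{j+1}=\big(K(\bar\theta)-K_{j+1}\big)+K'(\bar\theta)[\alpha_j]+O\big(|\alpha_j|^2+|\pi_j|+\chi\big).$$
The first term is determined at time $jL$.

By (E) and continuity, for small $r$,
$$\sum_hK'(\bar\theta)[h\Pi_j]\,K'(\bar\theta)[h\Pi_j]^\top\succeq cI_m,$$
where $h$ runs over an orthonormal basis of $\mathbb R^{n\times(n+m)}$. Also $|p_j|\lesssim|p_j^B|$, because $p_jZ_j=0$. The variance bound of Lemma 9 now yields
$$\mu|p_j|^2\lesssim\mathbb E_j\big[|p_j^B(K_{j+2}-K_{j+1})|^2+|\pi_j|^2\big]+\mu^2+\chi^2 .$$

Next replace $p_j$ by $p_{j+1}$ on the right-hand side, using
$$\begin{aligned}|p_{j+1}^B(K_{j+2}-K_{j+1})|&=|p_{j+1}Z_{j+2}|\lesssim|p_{j+1}\Pi_{j+2}|,\\ |p_{j+1}-p_j|&\lesssim|p_j\Pi_{j+1}|+|\alpha_j||K_{j+1}-K_j|+|\pi_j|+\chi .\end{aligned}$$
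Averaging gives
$$\mu\|p\|^2\lesssim\mathcal G+\mu^2+\chi^2.\tag{21}$$

**Step 3: conclusion.** Inequalities (20) and (21) imply $\|p\|^2\lesssim\mu+(\chi/\mu)^2$. Since $|\varphi_{j+1}|\le|p_j|+|\alpha_j|+\chi$, the same bound holds for $\|\varphi\|^2$.

In block $j$ we have $|v_k|\lesssim|\varphi_{j-1}|+\chi$. The claim follows from (8) and $\delta\le\chi\le\mu^2+(\chi/\mu)^2$. ∎

### A.7 Proof of Theorem 7

We use the van Trees inequality (Gill and Levit, 1995). Let $\xi$ have a continuously differentiable prior density on $[-1,1]$ that vanishes at the endpoints and has Fisher information $I_0<\infty$. Let the data have a density that is continuously differentiable in $\xi$, with centered score and prior-averaged Fisher information $I$. Then every estimator satisfies $\mathbb E(\hat\xi-\xi)^2\ge1/(I_0+I)$. Fix one such prior.

**Step 1: reduction.** For any controller, $x_{k+1}=F(\theta_k)x_k+B_kv_k+w_k$. Hence, for some $\rho<1$ and all $s\le k$,
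$$\mathbb E|x_k|^2\lesssim1+\rho^{k-s}\mathbb E|x_s|^2+\sum_{i=s}^{k-1}\rho^{k-i}\mathbb E|v_i|^2.\tag{22}$$

Suppose $\mathcal E<\infty$. Then every interval $[T,2T]$ contains a time at which $\mathbb E|x|^2$ is bounded independently of $T$. Sum (7) up to that time and use (22). For small $\delta$, this gives
$$\bar v:=\limsup_T\frac1T\sum_{k<T}\mathbb E|v_k|^2\lesssim\max\{\mathcal E,0\}+\delta .$$
It therefore suffices to construct an admissible sequence with $\bar v\gtrsim\delta^{2/5}$.

**Step 2: one block.** Let $K^\circ=K(\theta^\circ)$. Choose $h=E[-K^\circ\ \ I]$ with $|h|=1$ and
$$M:=K'(\theta^\circ)[h]=-H^{-1}E^\top PF\ne0 .$$
This is possible because $A^\circ\ne0$. Set $L=\lceil\delta^{-4/5}\rceil$ and $\eta=\delta L\asymp\delta^{1/5}$.

On a block of length $3L$, let $\theta_k=\theta^\circ+\xi t_kh$ with $\xi\in[-1,1]$. Here $t_k$ rises linearly from $0$ to $\eta$, stays at $\eta$, and returns linearly to $0$, in three phases of $L$ steps.

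Fix the parameters on all earlier blocks. Call the block *good* if $\mathbb E|x|^2\le L$ at its start. For a good block, draw $\xi$ from the prior, and let $V$ be the sum of $\mathbb E|v_k|^2$ over the block. We claim that $V\gtrsim L\eta^2$.

We may assume $V\le L\eta^2$. Then (22) gives $\sum\mathbb E|x_k|^2\lesssim L$. The transitions depend on $\xi$ only through the shift $\xi t_kE(u_k-K^\circ x_k)$, and their scores are martingale differences. Counting any internal randomization as part of the data, we get
$$I\lesssim\eta^2\sum\mathbb E|u_k-K^\circ x_k|^2\lesssim\eta^2(V+\eta^2L)\lesssim1 .$$
So every estimator of $\xi$ has mean square error at least a constant $c_1>0$.

In the middle phase, let $\hat\xi_k$ minimize $|u_k-K^\circ x_k-\zeta\eta Mx_k|$ over $\zeta\in[-1,1]$. Since $K(\theta_k)=K^\circ+\xi\eta M+O(\eta^2)$,
$$\eta\,|\hat\xi_k-\xi|\,|Mx_k|\le2|v_k|+C\eta^2|x_k| .$$
The disturbance has bounded density and bounded support. So there is a constant $t>0$ with $\mathbb P(|Mx_k|\le t)\le c_1/8$. As $|\hat\xi_k-\xi|\le2$,
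$$\mathbb E\big[|\hat\xi_k-\xi|^2|Mx_k|^2\big]\ge t^2c_1/2 .$$
Summing over the middle phase gives $L\eta^2\lesssim V+L\eta^4$, which proves the claim for small $\delta$.

**Step 3: the sequence.** Proceed block by block. On a good block, choose a deterministic value of $\xi$ with $\sum\mathbb E|v_k|^2\gtrsim L\eta^2$, which exists by Step 2. On other blocks choose $\xi=0$. By causality, later choices do not affect earlier blocks.

If $\bar v\ge\eta^2$, we are done. Otherwise, (22) shows that the long-run average of $\mathbb E|x|^2$ over block starts is $O(1+L\eta^2)$, which is below $L/2$ for small $\delta$. Then asymptotically at least half of the blocks are good, and $\bar v\gtrsim\eta^2\asymp\delta^{2/5}$. ∎
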